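# A Worst-Case Analysis of Conformable Loss Functions for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin-based losses conformable to the logistic distribution differ only in an even weight placed on the likelihood score. This paper asks which weight best estimates the class probabilities when the logistic model is correct but the design and coefficients are arbitrary. There are $n$ observations and $d$ coefficients. Among losses with an exponentially decaying right tail, the smallest worst-case mean squared error is shown to have order $(d/n)\log^{**}(n/d)$, where $\log^{**}$ counts iterations of the iterated logarithm. This order is attained by the weight $1/(|v|\log_2|v|\log_2\log_2|v|\cdots)$. Every convex loss in the class, including the likelihood, misses the rate $d/n$ by a factor of order at least $\log(n/d)$. Least squares misses it by a factor of exact order $\log\log(n/d)$.

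## 1 Introduction

Buzas (2023) showed that the margin-based losses conformable to the logistic distribution have likelihood scores multiplied by an even weight. His examples include exponential, logistic and Savage loss, and two new non-convex losses, Gaussian and Laplace. All are consistent when the logistic model holds. Classical theory then favors the constant weight, which gives maximum likelihood. Decreasing weights are usually regarded as protection against outliers, bought at some cost when the model is correct.

This paper compares the weights under a correct model, uniformly over designs and coefficients. In that comparison the constant weight is not optimal, and neither is the weight of any convex loss. A non-convex loss of optimal order is identified (Theorem 3), and the optimal order is slightly slower than $d/n$. Exact orders are also found for Savage loss and for a range of Laplace losses. Table 1 collects the results.

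Weight functions for proper losses were studied by Buja et al. (2005) and Reid and Williamson (2010), and Savage loss is due to Masnadi-Shirazi and Vasconcelos (2008). Finite-sample results for maximum likelihood under Gaussian or regular designs are given by Kuchelmeister and van de Geer (2023) and Chardon et al. (2024).

For arbitrary designs, two papers are closest. Baraud and Chen (2020) obtain order $(d/n)\log(n/d)$ for a $\rho$-estimator, in the stronger Hellinger loss and for more general models. Chardon et al. (2026) show that the worst-case log-likelihood ratio has order $d\log(en/d)$ for $d\ge3$, but do not study estimation error. Their device of isolating a rare label with a polynomial is used in Section 4. For squared error in the logistic model, the upper bounds here replace the logarithm by $\log^{**}$, and the lower bounds apply to the whole class of losses.

## 2 Notation and review of conformable loss functions

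Let $F(v)=(1+e^{-v})^{-1}$. The features $x_1,\dots,x_n\in\mathbb R^d$ are fixed. The labels $y_i\in\{0,1\}$ are independent with means $p_i=F(x_i^T\beta)$, and $y_i^*=2y_i-1$. Throughout, $c$ and $C$ denote positive constants that depend only on the loss and may change between occurrences.

**Definition 1.** Let $\mathcal L$ be the class of losses
$$\phi(v)=\int_v^\infty w(t)F(-t)\,dt,$$
where $w$ is continuous, positive and even, and $\phi(v)\le Ce^{-cv}$ for $v\ge0$.

This is the likelihood parameterization in Theorem 2 of Buzas (2023). The weight $g$ of his odds parameterization is given by $w(t)=2\cosh(t/2)g(t)$. The tail condition holds whenever $w$ is bounded, and for all five losses named above.

The infimum of $\sum_i\phi(y_i^*x_i^Tb)$ over $b$ need not be attained. A *fit* $\hat p$ is therefore defined as any limit of $(F(x_i^Tb))_{i\le n}$ along a minimizing sequence. All results hold however the fit is selected.

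**Definition 2.** The *worst-case risk* of $\phi$ is
$$R_\phi(n,d)=\sup_{x_1,\dots,x_n,\ \beta}E\Big[\frac1n\sum_{i=1}^n(\hat p_i-p_i)^2\Big].$$

Write $N=n/d$, and assume $N\ge16$. Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to reach a value at most $1$. Let $\log^{**}x$ be the number of times $\log^*$ must be applied to do the same. The symbol $\log$ denotes the natural logarithm.

## 3 An upper bound for loss functions with decreasing weights

### 3.1 Data-dependent linear predictors

A direct count of half-spaces costs a factor $\log N$. The lemmas below replace $n$ in that logarithm by a measure of how far the fit has moved.

Let $\xi_i=y_i-p_i$. Fix $z_1,\dots,z_n\in\mathbb R^d$, let $\hat b\in\mathbb R^d$ be any function of $y$, and put $\hat t_i=z_i^T\hat b$. Let $K$ be any number satisfying
$$K\ge2d,\qquad K\ge E\sum_ip_i\min(\hat t_i^2,1).$$
The lemmas can be applied to a fixed subset of the observations by taking $z_i=0$ elsewhere.

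Two standard facts about mutual information are needed. First, $I(y;Z)\le E\,\mathrm{KL}(P_{Z\mid y}\|\pi)$ for any fixed distribution $\pi$. Second, for bounded $\Psi$ and $L(z)=\log Ee^{\Psi(y,z)}$, the Donsker–Varadhan inequality gives
$$E\Psi(y,Z)\le EL(Z)+I(y;Z).\tag{1}$$
In particular, for bounded functions $\gamma_i$,
$$E\sum_iy_i\gamma_i(Z)\le E\sum_ip_i\big(e^{\gamma_i(Z)}-1\big)+I(y;Z).\tag{2}$$

This use of information follows Russo and Zou (2016). The first lemma combines the sampling idea of Clarkson and Shor (1989), the leverage estimate of Cohen et al. (2015), and a Gaussian perturbation as in Audibert and Catoni (2011).

**Lemma 1.** *There is a random $h\in[0,1]^n$ with $I(y;h)\le2d$ and $E\sum_ip_ih_i\le3K$ that has the following property. For each $0<\sigma\le1$ there is a random $t'\in\mathbb R^n$ with*
$$I(y;h,t')\le Cd\log(e/\sigma)$$
*such that, given $(y,h)$, $t_i'$ is normal with mean $\hat t_i$ and variance $\sigma^2h_i$ whenever $h_i<1$.*

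*Proof.* Put $\tau=d/K\le1/2$, and call $i$ eligible if $|\hat t_i|\le1$. Given $y$, place each eligible $i$ in a set $A$ independently with probability $\tau p_i$. Choose $\epsilon>0$ with $\epsilon\|\hat b\|^2\le1$ for every $y$, and define
$$Q_A=\epsilon I_d+\sum_{i\in A}z_iz_i^T,\qquad h_i=\min(1,z_i^TQ_A^{-1}z_i).$$

Let $\pi$ be the law that $A$ would have if every index were eligible. The divergence from $\pi$ is the sum of $-\log(1-\tau p_i)\le2\tau p_i$ over the ineligible indices. Hence $I(y;h)\le I(y;A)\le2\tau K=2d$.

The Sherman–Morrison formula gives $h_i\le2z_i^TQ_{A\cup\{i\}}^{-1}z_i$. Given $y$, the right side is independent of the event $i\in A$. Therefore
$$\tau\sum_{i\text{ eligible}}p_iE[h_i\mid y]\le2E\Big[\sum_{i\in A}z_i^TQ_A^{-1}z_i\,\Big|\,y\Big]\le2d.$$
The ineligible indices add at most $K$ to $E\sum_ip_ih_i$, so this expectation is at most $3K$.

Finally, given $(y,A)$, draw $b'$ from $\mathcal N(\hat b,\sigma^2Q_A^{-1})$ and set $t_i'=z_i^Tb'$. The divergence of this law from $\mathcal N(0,Q_A^{-1})$ is at most $\frac12\hat b^TQ_A\hat b+d\log(1/\sigma)$. Since $E\hat b^TQ_A\hat b\le1+\tau K=1+d$, the chain rule completes the proof. ∎

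Let $H=\{i:h_i=1\}$. The perturbation is uncontrolled on $H$, but $H$ has small total mass. It is treated with a large second sample, as in Komlós et al. (1992).

**Lemma 2.** *Let $\gamma_i:\mathbb R\to[-\lambda,\lambda]$ be non-decreasing step functions with at most $M\ge1$ jumps each. Then*
$$E\sum_{i\in H}\xi_i\gamma_i(\hat t_i)\le2e^{2\lambda}E\sum_{i\in H}p_i\gamma_i(\hat t_i)^2+Cd\{\lambda+\log(MK/d)\}.$$

*Proof.* First regard $H$ as fixed. Abbreviate $\gamma_i=\gamma_i(z_i^Tb)$ and set
$$\Psi(y,H)=\sup_b\sum_{i\in H}\{y_i\gamma_i-p_i(e^{2\gamma_i}-e^{\gamma_i})\}.$$
The function $e^\Psi$ is convex in $y$. Its mean therefore does not decrease when the $y_i$ are replaced by independent Poisson variables $Y_i$ with means $p_i$.

Let $\rho=2e^\lambda$, and take further independent Poisson variables $Y_i'$ with means $\rho p_i$. Define $\tilde\gamma_i$ by $e^{\gamma_i}+\rho e^{-\tilde\gamma_i}=1+\rho$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we have $\rho\tilde\gamma_i\le e^{2\gamma_i}-e^{\gamma_i}$. By Jensen's inequality,
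$$Ee^\Psi\le E\sup_b\exp\sum_{i\in H}(Y_i\gamma_i-Y_i'\tilde\gamma_i).$$

Condition on all the totals $Y_i+Y_i'$, and let $U$ be their sum over $H$. For each fixed $b$ the exponential has conditional mean one. It depends on $b$ only through at most $UM$ half-space conditions. By Sauer's lemma, these have at most $\sum_{j\le d}\binom{UM}{j}\le x^{-d}e^{xUM}$ patterns, for any $0<x\le1$.

Now $U$ is Poisson with mean $\mu=(1+\rho)\sum_{i\in H}p_i$. Taking $x=d/\{M(d+\mu)\}$ gives
$$\log Ee^\Psi\le2d+d\log\{M(1+\mu/d)\}.$$
Apply (1) with $Z=h$, and use Jensen's inequality with $E\sum_{i\in H}p_i\le3K$. The result follows from $e^{2\gamma}-e^\gamma\le\gamma+2e^{2\lambda}\gamma^2$ for $|\gamma|\le\lambda$. ∎

Call a non-decreasing, absolutely continuous function $\psi$ *regular* if $\psi(0)=0$, $|\psi|\le1$, $\psi'(0)\le1$, and $|\psi'(t)-\psi'(0)|\le\min(|t|,1)$ almost everywhere. An example is $\chi(t)=\max\{-1,\min(t,1)\}$.

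**Lemma 3.** *If the $\psi_i$ are regular and $0<\lambda\le1$, then*
$$E\sum_i\xi_i\psi_i(\hat t_i)\le C\lambda E\sum_ip_i\psi_i(\hat t_i)^2+C\lambda^{-1}d\log(K/d).$$

*Proof.* Take $\sigma=d/K$ in Lemma 1, so that $I(y;h,t')\le Cd\log(K/d)\le CK$. We have $|\xi_i|\le y_i+p_i$ and $E\sum_{i\notin H}p_i\min(t_i'^2,1)\le CK$. Thus (2) gives
$$E\sum_i|\xi_i|h_i+E\sum_{i\notin H}|\xi_i|\min(t_i'^2,1)\le CK.\tag{3}$$

On $H$, round $\psi_i$ toward zero to a multiple of $\sigma$. By (3), this changes the expected sum by at most $C\sigma K=Cd$. Lemma 2, applied to $\lambda$ times the rounded functions with $M\le2/\sigma$, gives the required bound for the sum over $H$.

For $i\notin H$, let $\zeta_i=t_i'-\hat t_i$. Regularity gives
$$|\psi_i(t_i')-\psi_i(\hat t_i)-\psi_i'(0)\zeta_i|\le|\zeta_i|\{\min(|t_i'|,1)+|\zeta_i|\}\le\sigma\min(t_i'^2,1)+2\zeta_i^2/\sigma.$$
Given $(y,h)$, $\zeta_i$ has mean zero and variance $\sigma^2h_i$. By (3), replacing $\hat t_i$ by $t_i'$ changes the expected sum by at most $Cd$. Another use of (2) gives
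$$E\sum_{i\notin H}\xi_i\psi_i(t_i')\le\lambda E\sum_{i\notin H}p_i\psi_i(t_i')^2+C\lambda^{-1}d\log(K/d).$$
Finally, $\psi_i(t_i')^2\le2\psi_i(\hat t_i)^2+8\zeta_i^2$ and $E\sum_{i\notin H}p_i\zeta_i^2\le3\sigma^2K\le3d$. ∎

### 3.2 The depth of a weight function

**Definition 3.** A weight $w$ is *admissible* if, on $[0,\infty)$, it is non-increasing and absolutely continuous, and
$$w(t)\ge ce^{-t},\qquad(1+t)|w'(t)|\le Cw(t/2)\ \text{ a.e.},\qquad\sum_{l\ge0}2^lw(2^l)\log\frac{e\,w(2^l)}{w(2^{l+5})}<\infty.$$
Such a weight is integrable. Put
$$\kappa(s)=\int_{s+1}^{s+e^{\sqrt s}}w(t)\,dt,\qquad a_0=1,\qquad a_{j+1}=\min\{s\ge2a_j:\kappa(s)\le e^{-a_j}\}.$$
The *depth* of $w$ is $J_w(N)=\min\{j\ge1:a_j\ge\log N\}$.

The numbers $a_j$ divide the true absolute log-odds into bands. The proof below shows that the fit can capture about $d$ improbable labels in each band, and that all other sources of error together contribute order $d$.

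**Theorem 1.** *If the weight $w$ of $\phi$ is admissible, then $R_\phi(n,d)\le CJ_w(N)/N$ for all $d\ge1$.*

*Proof.* It suffices to treat a finite $\hat\beta(y)$ whose empirical loss is within $1$ of the infimum. Reverse the signs of $x_i$ and $y_i^*$ where necessary, so that $x_i^T\beta=-s_i\le0$. Put $\Delta_i=x_i^T(\hat\beta-\beta)$ and
$$u_i=\int_0^{\Delta_i}w(s_i-x)\,dx,\qquad D_i=\int_0^{\Delta_i}w(s_i-x)\{F(x-s_i)-p_i\}\,dx\ge0.$$
Moving from $\beta$ to $\hat\beta$ changes the $i$th loss by $D_i-\xi_iu_i$. Hence
$$k:=E\sum_iD_i\le1+E\sum_i\xi_iu_i.\tag{4}$$
Since $w\ge cF'$, we have $D_i\ge c\{F(x_i^T\hat\beta)-p_i\}^2$. It remains to prove $k\le CdJ_w(N)$.

Three pointwise inequalities are needed, and the index $i$ is dropped in stating them. Let $W_s(r)=\int_0^rw(s+x)\min(x,1)\,dx$. We have $|F(x-s)-p|\ge cp\min(|x|,1)$ and $w(s-x)\ge w(s+|x|)$, and $W_s(r)/r^2$ is non-increasing in $r$. Therefore, for every $r>0$,
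$$D\ge cpW_s(|\Delta|)\ge cpW_s(r)\min(\Delta^2/r^2,1).\tag{5}$$

Next suppose $0\le\tilde w(x)\le w(s-x)$, $\sup\tilde w\le\mu$ and $\int\tilde w\le\mu$. Then $\tilde u(x)=\int_0^x\tilde w$ satisfies $|\tilde u(x)|\le\mu\min(|x|,1)$, so
$$p\,\tilde u(\Delta)^2=2p\int_0^\Delta\tilde u\tilde w\le C\mu D.\tag{6}$$

Last, for $s\ge6$, integration over $[2s/3-1,2s/3]$ shows that $D\ge ce^{-2s/3}$ when $\Delta>2s/3$. Thus
$$p\,\mathbf 1\{\Delta>2s/3\}\le Ce^{-s/3}D.\tag{7}$$

Let $a_*\ge64$ be one of the $a_j$. It depends only on $w$ and is chosen in Step 4. We repeatedly use $\log(2+x)\le\delta x+C_\delta$, valid for any $\delta>0$.

*Step 1: observations with $s_i<a_*$.* As a function of $\Delta_i$, $u_i/C$ is regular. By (6), $p_iu_i^2\le CD_i$. By (5), $p_i\min(\Delta_i^2,1)\le CD_i$, with a constant depending on $a_*$. Lemma 3 with a small constant $\lambda$ bounds the contribution of these observations to (4) by $k/8+Cd$.

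For the remaining observations, write $w(s-x)=w_1(x)+w_2(x)+w_3(x)$, where
$$w_1(x)=\min\{w(2s),w(s+|x|)\},\qquad w_2(x)=\{w(s-x)-w(2s)\}\mathbf 1\{-s\le x\le3s/4\}.$$
All three parts are non-negative, and $w_3$ vanishes for $x\le3s/4$. Let $u_i^{(1)},u_i^{(2)},u_i^{(3)}$ be the corresponding parts of $u_i$.

*Step 2: the first part.* For $z>0$, let $r(z)$ be the length of $\{t\ge0:w(t)>z\}$, and put $r_i(z)=r(z)-s_i$. Then
$$u_i^{(1)}=\iint_{\Omega_i}\chi\big(\Delta_i/r_i(z)\big)\,dz\,dv,\qquad\Omega_i=\{0<z<w(2s_i),\ 0<v<r_i(z)\}.$$
Every $\Omega_i$ lies in the region $\{z>0,\ 0<v<r(z)\}$, whose area $\int_0^\infty w$ is finite.

For fixed $(z,v)$, apply Lemma 3 to the observations with $(z,v)\in\Omega_i$, taking $\hat t_i=\Delta_i/r_i(z)$ and $K=2d+E\sum p_i\chi(\hat t_i)^2$. For any $\delta>0$ this gives
$$E\sum\xi_i\chi(\hat t_i)\le\delta E\sum p_i\chi(\hat t_i)^2+C_\delta d.$$
On $\Omega_i$ we have $r_i(z)\ge1$, and for $r\ge1$,
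$$r\chi(\Delta/r)^2\le2\int_0^{|\Delta|}\mathbf 1\{x<r\}\min(x,1)\,dx.$$
Hence $p_i\iint_{\Omega_i}\chi^2\le2p_iW_{s_i}(|\Delta_i|)\le CD_i$. Integrating over $(z,v)$ with $\delta$ small gives $E\sum\xi_iu_i^{(1)}\le k/8+Cd$.

*Step 3: the second part.* Consider the block $2^l\le s_i<2^{l+1}$, and let $k_l$ be its contribution to $k$. Put
$$\mu_l=C2^lw(2^{l-3}),\qquad\nu_l=w(2^{l-3})/w(2^{l+2}).$$
As a function of $t=\Delta_i/s_i$, $u_i^{(2)}/\mu_l$ has derivative $s_i\{w(s_i-s_it)-w(2s_i)\}/\mu_l$ on $[-1,3/4]$, and derivative zero elsewhere. The bound on $w'$ makes this function regular when the constant in $\mu_l$ is large enough.

By (6), $p_i(u_i^{(2)})^2\le C\mu_lD_i$. By (5) with $r=s_i$, we may take $K=2d+C\nu_lk_l/\mu_l$. Lemma 3 with a small constant $\lambda$ bounds the contribution of the block by
$$C\lambda k_l+C\lambda^{-1}\mu_ld\log\Big(2+\frac{C\nu_lk_l}{\mu_ld}\Big)\le\frac{k_l}8+Cd\mu_l\log(e\nu_l).$$
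By admissibility, the sum over $l$ is at most $k/8+Cd$.

*Step 4: the third part.* Here $\xi_iu_i^{(3)}\le Cy_i\mathbf 1\{\Delta_i>3s_i/4\}$. Observations with $s_i\ge\log N$ contribute at most $Cn/N=Cd$ in expectation. The others lie in at most $J_w(N)$ bands $a_j\le s_i<a_{j+1}$.

Fix a band, write $a=a_j\ge a_*$, and let $k'$ be its contribution to $k$. Let $S$ be the set of its indices with $\Delta_i>3s_i/4$. We claim that
$$E\sum_{i\in S}y_i\le Cd+Ck'/a,\tag{8}$$
with $C$ independent of $a_*$.

Throughout the band, $\kappa(s_i)\ge ce^{-2a}$. For $s_i\ge2a$ this follows from the definition of $a_{j+1}$, and otherwise from $\kappa(s)\ge w(s+2)$. By (5), Lemma 1 applies with
$$\hat t_i=e^{-\sqrt{s_i}}\Delta_i,\qquad K=2d+Ce^{2a}k'.$$

For $S\cap H$, use Lemma 2 with $\gamma_i(t)=\lambda\mathbf 1\{e^{\sqrt{s_i}}t>3s_i/4\}$ and $\lambda=a/12$. By (7), $E\sum_{i\in S}p_i\le Ce^{-a/3}k'$. Also $\log(K/d)\le Ca+k'/d$. Therefore
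$$E\sum_{i\in S\cap H}y_i\le C(1+ae^{a/6})e^{-a/3}k'+Cd+Ck'/a\le Cd+Ck'/a.$$

For $S\setminus H$, divide the band into blocks $2^l\le s_i<2^{l+1}$, noting that $2^{l+1}>a$. For block $l$, take $t'$ from Lemma 1 with $\sigma=\exp(-2^{(l+1)/2})$, so that $I(y;h,t')\le Cd2^{l/2}$. Let $S_l'$ be the set of $i\notin H$ in the block with $e^{\sqrt{s_i}}t_i'>3s_i/4$.

Given $(y,h)$, for $i\notin H$ in the block, $e^{\sqrt{s_i}}t_i'$ is normal with mean $\Delta_i$ and variance at most $h_i$. If $i\in S$, it therefore belongs to $S_l'$ with probability at least $1/2$. If $\Delta_i\le2s_i/3$, it belongs to $S_l'$ with probability at most
$$\exp\{-s_i^2/(288h_i)\}\le h_i\exp(-4^l/288).$$
With $\lambda=2^l/6$, inequality (7) now gives
$$e^\lambda E\sum_{i\in S_l'}p_i\le e^\lambda\big(Ce^{-2^l/3}k'+3Ke^{-4^l/288}\big)\le C(d+k').$$
By (2),
$$E\sum_{i\in S_l'}y_i\le C2^{-l}(d+k')+Cd2^{-l/2}.$$
Doubling and summing over $l$ completes the proof of (8).

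Choose $a_*$ large and sum (8) over the bands. The third part then contributes at most $k/8+CdJ_w(N)$. The four steps and (4) give $k\le k/2+CdJ_w(N)$, which proves the theorem. ∎

## 4 A lower bound for every loss function in $\mathcal L$

Let $\phi\in\mathcal L$ be scaled so that $\phi(0)=1$. Conformability gives $\phi'(-v)=e^v\phi'(v)$, and hence
$$\phi(-t')-\phi(-t)\le e^{t'}\phi(t),\qquad0\le t\le t'.\tag{9}$$

Let $T_\phi(N)$ be the supremum of $E\inf_{\hat p}\sum_i(\hat p_i-p_i)^2$ over logistic models with at most $N$ rows and seven columns, the infimum being over fits. A single observation with $p=1/2$ shows that $T_\phi\ge1/4$. Placing $\lfloor d/7\rfloor$ copies of a design on a block diagonal and padding with zeros gives
$$R_\phi(n,d)\ge cT_\phi(N)/N,\qquad d\ge7.\tag{10}$$

Two designs are used. The first exploits long ranges of negative margins on which the loss is nearly flat. The second exploits a loss that has no such range.

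### 4.1 Nested intervals

Say that $t$ is *$\nu$-flat* if $t\ge\log\nu$ and $\phi(-e^{43t})-\phi(-t)\le\nu^{-4}$.

**Lemma 4.** *Let $N_0\ge16$ be an integer with $v\phi(v)\le1/4$ for $v\ge N_0$. For $j=1,\dots,J$, suppose that $t_j$ is $N_{j-1}$-flat, and put $N_j=3\lceil e^{12t_j}\rceil N_{j-1}$. Then $N_j\le e^{14t_j}$ for each $j$, and $T_\phi(e^{14t_J})\ge J/64$.*

*Proof.* Write $\omega_j=e^{t_j}\ge N_{j-1}$. Then $N_1+\dots+N_j\le2N_j\le\omega_j^{14}$.

At level $j\ge0$, divide $[0,1]$ into $N_j$ equal intervals. These partitions are nested. For $j\ge1$, give each interval $[a,b]$ one observation, with features
$$\big(9N_j^3,\ 9N_j^3(a+b),\ 9N_j^3ab,\ F^{-1}(\pi_j)\big),\qquad\pi_j=N_{j-1}^2/N_j\le\omega_j^{-11}.$$
Take $\beta=(0,0,0,1)$, so a label at level $j$ is positive with probability $\pi_j$. Consider the following three events.

1. Starting from a fixed interval at level $0$, there is a chain of positively labelled intervals, one at each level $1,\dots,J$, each in the middle third of its predecessor.
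2. At each level $j$, the number $n_j$ of positive labels is at most $N_{j-1}^3$.
3. At each level $j$, no two positive labels are within $\omega_j^8$ positions in cyclic order.

Their failure probabilities at level $j$ are at most $e^{-N_{j-1}/3}$, $1/N_{j-1}$ and $N_j\omega_j^8\pi_j^2$ respectively. Each is at most $1/N_{j-1}$. The three events therefore hold together with probability at least $1-6/16>1/2$. Assume that they do.

Let $x$ be the midpoint of the last interval in the chain. The coefficients $(-x^2,x,-1,0)$ give the predictor $9N_j^3(x-a)(b-x)$. At level $j$, this is at least $N_j$ on the chain and lies in $[-\omega_j^{43},-N_j]$ elsewhere. Its loss $P_j$ at level $j$ therefore satisfies
$$P_j\le(n_j-1)\phi(-\omega_j^{43})+N_j\phi(N_j)\le(n_j-1)\phi(-t_j)+\tfrac12.\tag{11}$$
By (9), $\phi(-t_j)\le1+\omega_j$, so $P_j\le\omega_j^5$.

Now take any coefficient vector. Let $L_j$ be its loss and $e_j$ its sum of squared probability errors at level $j$. We claim that
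$$P_j-L_j\le16e_j-\tfrac12.\tag{12}$$
At level $j$ the predictor is a quadratic in the position of the interval. The positions where it exceeds $-t_j$ thus form a cyclic arc.

If this arc has more than $\omega_j^8$ positions, then $e_j\ge\omega_j^8/(4\omega_j)^2\ge\omega_j^5$, and (12) follows.

Otherwise the arc contains at most one positive label. Let $f$ be the largest predictor at a positive label of level $j$. Then $L_j\ge(n_j-1)\phi(-t_j)+\phi(f)$, so (11) gives $P_j-L_j\le\frac12-\phi(f)$. If $f\le0$, then $\phi(f)\ge1$. If $f>0$, then $e_j\ge1/16$. Either case gives (12).

Sum (12) over $j$ and pass to the limit along a minimizing sequence. The limit of the left side is non-negative, so every fit has squared error at least $J/32$. ∎

### 4.2 A two-way layout

**Lemma 5.** *If $a\ge C$ and $\phi(2a)\ge e^{-4a}$, then $T_\phi(e^{11a})\ge c\min\{a,\phi(-a)\}$.*

*Proof.* Put $\Lambda=\min\{a,\phi(-a)\}$. Since $T_\phi\ge1/4$, we may assume that $\Lambda$ is large. Let $M=\lceil e^{5a}\rceil$. By the tail condition, there is a constant $r$ with $M\phi(ra)\le1$. Put $M'=\lfloor(\Lambda-4)/\phi(-r)\rfloor$.

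The seven parameters are the coefficients of two quadratics $A$ and $B$, and a scalar $u$. For each $(j,k)\in\{1,\dots,M\}^2$, take three observations, with predictors
$$A(j),\qquad B(k),\qquad\tfrac12\{A(j)+B(k)\}-au.$$
Add $M'$ observations with predictor $u$. There are at most $e^{11a}$ rows.

In the true model $u=0$, and $A=B$ is the constant for which a negative label has probability $1/(3M^2)$. With probability at least $1/(3e)$, exactly one of the first $3M^2$ labels is negative and it belongs to an observation of the third kind. Let $(j_0,k_0)$ be its position.

Take $A(j)=ra+z(j-j_0)^2$, $B(k)=ra+z(k-k_0)^2$ and $u=r$, and let $z\to\infty$. This shows that the infimum of the loss is at most
$$\phi(0)+2M\phi(ra)+M'\phi(-r)\le\Lambda-1.$$

Now suppose $|u|\le1$. If $A(j_0)\le2a$ or $B(k_0)\le2a$, the loss is at least $M\phi(2a)\ge e^a\ge\Lambda$. Otherwise the negative label has predictor at least $a$, and the loss is at least $\phi(-a)\ge\Lambda$. Every minimizing sequence therefore eventually has $|u|>1$. The last $M'$ observations then contribute squared error at least $M'\{F(1)-1/2\}^2\ge c\Lambda$. ∎

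### 4.3 Combining the two designs

**Theorem 2.** *For every $\phi\in\mathcal L$ and $d\ge7$, $R_\phi(n,d)\ge c(\log^{**}N)/N$.*

*Proof.* Fix $J\ge1$, and let $N_0=J+C$ with $C$ a large integer. We attempt to construct the sequence in Lemma 4. Given $\nu=N_{j-1}$, put $\theta_0=\nu$ and $\theta_{i+1}=e^{43\theta_i}$.

If one of $\theta_0,\dots,\theta_{\nu^5+1}$ is $\nu$-flat, take it as $t_j$. Then $N_j\le e^{14t_j}\le\theta_{\nu^5+3}$, and the construction continues.

Otherwise $\phi(-\theta_{i+1})-\phi(-\theta_i)>\nu^{-4}$ for every $i\le\nu^5+1$, and summing gives $\phi(-\theta_{\nu^5})\ge\nu$. Moreover, some $s\in[\theta_{\nu^5+1},\theta_{\nu^5+2}]$ has $\phi(s)\ge e^{-2s}$. If there were none, applying (9) on successive unit intervals would bound the last increment by $5e^{-\theta_{\nu^5+1}}<\nu^{-4}$. Lemma 5 with $a=s/2\ge\theta_{\nu^5}$ now gives
$$T_\phi(\theta_{\nu^5+3})\ge c\nu\ge cJ,$$
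and the construction stops.

We have $\log^*\theta_{i+1}\le\log^*\theta_i+2$, and $\nu$ is large. Hence $\log^*\log^*\theta_{\nu^5+3}\le\nu$, so each stage increases $\log^{**}$ by at most $2$. If the construction completes $J$ stages, Lemma 4 applies. In either case, $T_\phi(N')\ge cJ$ for some $N'$ with $\log^{**}N'\le3J+C$. Since $T_\phi$ is non-decreasing and at least $1/4$, it follows that $T_\phi(N)\ge c\log^{**}N$. Apply (10). ∎

## 5 Worst-case risk of particular loss functions

Assume in this section that $d\ge7$.

| Loss | $w(t)$ for $t\ge0$, up to a constant | Order of $R_\phi(n,d)$ |
|---|---|---|
| Logistic, or any convex $\phi\in\mathcal L$ | $1$ for logistic | at least $N^{-1}\log N$ |
| $\phi_\star$ | $w_\star(t)$, defined below | $N^{-1}\log^{**}N$ |
| Cauchy weight | $(1+t^2)^{-1}$ | $N^{-1}\log^*N$ |
| Savage | $F(t)F(-t)$ | $N^{-1}\log\log N$ |
| Laplace, $1<m\le3$ | $\cosh(t/2)e^{-mt/2}$ | $N^{-1}\log\log N$ |
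| Laplace, $m>3$ | $\cosh(t/2)e^{-mt/2}$ | at least $N^{-4/(m+1)}$ |
| Gaussian | $\cosh(t/2)e^{-t^2/(2m)}$ | at least $\exp(-\sqrt{8m\log N})$ |

Table 1: Worst-case risk under a correct logistic model, with $N=n/d$. Laplace loss is parameterized so that $\phi(v)=e^{-(m+1)v/2}$ for $v>0$.

### 5.1 A loss function of optimal order

Define $w_\star(t)=1$ for $|t|\le1$, and recursively
$$w_\star(t)=w_\star(\log_2|t|)/|t|,\qquad|t|>1.$$
Thus $1/w_\star(t)=|t|\log_2|t|\log_2\log_2|t|\cdots$, with only the factors exceeding one retained. This function is the universal prior of Rissanen (1983), derived from the codes of Elias (1975). Let $\phi_\star\in\mathcal L$ be the loss with weight $w_\star$.

**Theorem 3.** *The loss $\phi_\star$ satisfies*
$$c\,\frac dn\log^{**}\frac nd\le R_{\phi_\star}(n,d)\le C\,\frac dn\log^{**}\frac nd,$$
*and no loss in $\mathcal L$ has worst-case risk of smaller order.*

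*Proof.* By Theorems 1 and 2, it suffices to show that $w_\star$ is admissible and has depth at most $\log^{**}N+C$.

A change of variables gives
$$\int_{2^a}^{2^b}w_\star=(\log2)\int_a^bw_\star,\qquad0\le a\le b.$$
The integrals between the successive points $0,1,2,4,16,\dots$ thus form a convergent geometric series. The tail $\Gamma(t)=\int_t^\infty w_\star$ satisfies $\Gamma(2^t)=(\log2)\Gamma(t)$, and hence $\Gamma(t)\ge c(\log2)^{\log^*t}$.

Let $\rho(t)=-tw_\star'(t)/w_\star(t)$, which is defined away from those points. It vanishes on $(0,1)$, and
$$\rho(t)=1+\rho(\log_2t)/\log t,\qquad t>1.$$
Thus $\rho=1$ on $(1,2)$ and $\rho<3$ on $(2,4)$. Since $1+4/\log4<4$, induction gives $0\le\rho\le4$ throughout. It follows that $w_\star$ is non-increasing, with $w_\star(2t)\ge w_\star(t)/16$ and $(1+t)|w_\star'(t)|\le8w_\star(t)$. Together with integrability, this proves admissibility.

For large $s$, put $x=\log_2\log_2s$. Then
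$$\kappa(s)\ge\Gamma(s^2)-\Gamma(2^{\sqrt s})=(\log2)^2\{\Gamma(x+1)-(\log2)\Gamma(x-1)\}.$$
Also
$$\Gamma(x-1)-\Gamma(x+1)\le Cw_\star(2x)\le C\,\Gamma(x+1)/(x-1).$$
Therefore $\kappa(s)\ge c\Gamma(x+1)\ge c\Gamma(s)\ge c(\log2)^{\log^*s}$ for large $s$.

Since $\kappa(a_{j+1})\le e^{-a_j}$ and $\log2>1/e$, we obtain $\log^*a_{j+1}\ge a_j$ for all large $j$. Hence $\log^{**}a_j\ge j-C$, which gives the required depth. ∎

### 5.2 Convex loss functions

**Corollary 1.** *Every convex $\phi\in\mathcal L$ has $R_\phi(n,d)\ge c(\log N)/N$. In particular, this holds for maximum likelihood.*

*Proof.* Convexity gives $|\phi'(-v)|\ge c$ for $v\ge0$, and conformability then gives $|\phi'(v)|\ge ce^{-v}$. Thus $\phi(-a)\ge ca$ and $\phi(2a)\ge e^{-4a}$ for large $a$. Apply Lemma 5 with $a=(\log N)/11$, followed by (10). Bounded $N$ is covered by $T_\phi\ge1/4$. ∎

### 5.3 Savage loss, Laplace loss and the Cauchy weight

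Savage loss satisfies $\phi(y^*f)=\{y-F(f)\}^2$, so minimizing it is nonlinear least squares. The next result shows that its worst-case risk is of smaller order than that of maximum likelihood.

**Corollary 2.** *For Savage loss, and for Laplace loss with $1<m\le3$, $R_\phi(n,d)$ has exact order $N^{-1}\log\log N$. For $w(t)=(1+t^2)^{-1}$, it has exact order $N^{-1}\log^*N$.*

*Proof.* The formulas in Table 1 show that all these weights are admissible. The inequality $a_{j+1}\ge2a_j$ always gives $J_w(N)\le C\log\log N$. For the Cauchy weight, $\kappa(s)\ge w(s+2)$ also gives $a_{j+1}\ge e^{a_j/2}-3$, so $J_w(N)\le C\log^*N$. Theorem 1 gives the upper bounds.

For Savage and Laplace loss, $\phi(-\infty)-\phi(-t)\le Ce^{-ct}$, so $t=C\log\nu$ is $\nu$-flat. Lemma 4 then applies with $N_j\le e^{14t_j}=N_{j-1}^{14C}$, which permits $J\ge c\log\log N$ levels for large $N$.

For the Cauchy weight, $\phi(-\infty)-\phi(-t)\le C/t$, so $t=C\nu^4$ is $\nu$-flat. Each level increases $\log^*N_j$ by at most a constant, which permits $J\ge c\log^*N$ levels. The lower bounds follow from (10). ∎

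### 5.4 Rapidly decreasing weights

The last two rows of Table 1 follow from a design with one column.

**Example 1.** Let $w$ be integrable, and suppose that $b\ge2$ satisfies
$$2Ne^{-b}\int_{b-2}^\infty w<\phi(2).\tag{13}$$
Take one observation with predictor $u$ and $\lfloor N\rfloor-1$ observations with predictor $bu$, with true value $u=1$. By Markov's inequality and independence, with probability at least $1/4$ the first label is positive and the fraction $\bar p$ of negative labels among the others is at most $2e^{-b}$.

The mean loss of the large group has derivative $w(t)\{\bar p-F(-t)\}$ in its predictor $t$. This is non-positive for $t\le b-2$. Sending any $u\le2$ to infinity therefore raises the total loss of the group by at most the left side of (13). It lowers the first loss by at least $\phi(2)$. Every fit consequently has $u\ge2$, and (10) gives
$$R_\phi(n,d)\ge c\{F(-b)-F(-2b)\}^2\ge ce^{-2b}.$$
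Condition (13) holds with $b=2(m+1)^{-1}\log N+C$ for Laplace loss, and with $b=\sqrt{2m\log N}+C$ for Gaussian loss. ∎

## 6 Conclusion

Losses conformable to the logistic distribution have the same population minimizer, but their worst-case risks have different orders even when the model is correct. If the loss keeps growing at negative margins, one improbable label can displace many fitted probabilities. If it levels off, the fit can capture an improbable label at each of many scales while giving up on the others. Every loss in $\mathcal L$ suffers from one of these effects. The weight $w_\star$, which is barely integrable, balances them and attains the optimal order $(d/n)\log^{**}(n/d)$.

The results concern fitted probabilities at the design points, and the unfavorable designs are extreme. The lower bounds apply to unpenalized minimizers of losses in $\mathcal L$, not to arbitrary estimators. The upper bounds require an approximate global minimizer of a non-convex function, and its efficient computation is not addressed.

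## References

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Annals of Statistics* 39.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Buja, A., Stuetzle, W. and Shen, Y. (2005). Loss functions for binary class probability estimation and classification: structure and applications. Technical report, University of Pennsylvania.

Buzas, J. S. (2023). An analysis of loss functions for binary classification and regression. arXiv:2301.07638.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv preprint.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

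Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory* 21.

Komlós, J., Pach, J. and Woeginger, G. (1992). Almost tight bounds for ε-nets. *Discrete & Computational Geometry* 7.

Kuchelmeister, F. and van de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

Masnadi-Shirazi, H. and Vasconcelos, N. (2008). On the design of loss functions for classification: theory, robustness to outliers, and SavageBoost. *Advances in Neural Information Processing Systems* 21.

Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. *Journal of Machine Learning Research* 11.

Rissanen, J. (1983). A universal prior for integers and estimation by minimum description length. *Annals of Statistics* 11.

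Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Artificial Intelligence and Statistics*.
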